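# ON THE TYPICAL RATE OF CONVERGENCE OF A CLASS OF VARIABLE METRIC METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the restricted Broyden methods, including BFGS and DFP, with exact line searches or with a quadratic interpolation step. The objective is a $C^\infty$ function of $n\ge2$ variables with a nondegenerate minimizer $z$ at which the third derivative is not zero. For almost every initial matrix, and for a set of starting points of density one at $z$, the Q-order is exactly the positive root of $\tau^n=\tau^{n-1}+1$, and the search directions converge cyclically to $n$ conjugate vectors. The error constants are given by a linear recurrence, which for exact line searches is the Gauss–Seidel iteration for a matrix of third derivatives. For some uniformly convex quartic polynomials, a subsequence of these constants is Cauchy distributed for a set of initial data of positive measure ($n\ge3$, or $n\ge2$ with interpolation). Ritter's conditional error estimate then fails.

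AMS Subject Classification: 90C53, 90C30, 65K05

Key Words: Variable metric method, order of convergence, conjugate directions, Gauss–Seidel iteration.

## SIGNIFICANCE AND EXPLANATION

The sharpest classical estimates for variable metric methods assume that the iterates behave well, while specially constructed functions show that they need not. This paper fixes a smooth function and determines what happens from most starting points near its minimizer. It finds the order of convergence, the limiting pattern of the search directions and the law of the error constants.

## 1. Introduction

Suppose that a variable metric method with accurate line searches converges to a minimizer $z$ of a function $F$ of $n$ variables, and that the Hessian $G$ at $z$ is positive definite. Let $\varepsilon_j$ be the distance from the $j$-th iterate to $z$ in the norm defined by $G$. We ask how fast $\varepsilon_j$ actually tends to zero.

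Burmeister [1] proved $n$-step quadratic convergence for the DFP method with exact line searches, and Stoer [10] extended this to the restricted Broyden methods with inexact searches. Schuller [9] obtained $\varepsilon_{j+1}=O(\varepsilon_j\varepsilon_{j-n})$ for the BFGS method, assuming that $n$ consecutive search directions are uniformly linearly independent. Ritter [8] treated all restricted Broyden methods with an interpolation step. His strongest result concerns the quotients

$$
\frac{\varepsilon_{j+1}}{\varepsilon_j\,\varepsilon_{j+1-n}}. \tag{1.1}
$$

Under a hypothesis which includes a positive lower bound for them, he proved that they are bounded above and that consecutive directions are asymptotically conjugate.

The hypotheses of Schuller and Ritter concern the generated sequence, and their results do not say for which functions and starting data they hold. Powell [6] discussed whether such conditions can be dropped, and subsequent work has produced counterexamples. Yuan [12] showed that the Q-order can be arbitrarily close to one, and Liu, Li and Wen [2] that it can equal one. Xu and Hu [11] showed that (1.1) can be unbounded for $n=3$. In these examples the function is fitted to a single sequence, and in the last two it agrees with a quadratic to all orders at $z$.

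Here the function is given and the starting data vary. We consider every restricted Broyden method, with exact line searches or with Ritter's step. Let $\tau$ be the positive root of $\tau^n=\tau^{n-1}+1$.

First, under Ritter's standing assumptions, we show that the weak lower bound "$\varepsilon_j\ge\exp(-C\tau^j)$ infinitely often" forces the Q-order to be exactly $\tau$. It also forces the directions to converge cyclically to a conjugate basis (Theorem 1). If $F$ is smooth and this basis is nondegenerate, we obtain an asymptotic formula for (1.1) in terms of a linear recurrence (Theorem 2).

Our main result is that this behaviour is typical (Theorem 3). For every $C^\infty$ function with nonzero third derivative at $z$, and almost every initial matrix, it occurs for a set of starting points of density one at $z$. Thus Schuller's hypothesis and Ritter's asymptotic conjugacy typically hold. The theorem also covers functions whose first nonquadratic Taylor term has higher degree, except for radial terms under exact line searches. The order is then larger.

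Finally, for almost every third derivative, the signed quotients (1.1) typically either approach a periodic sequence or have a Cauchy distributed subsequence (Theorem 4). The second case occurs with positive measure for suitable convex polynomials if $n\ge3$, and with Ritter's step also if $n=2$. So his bound predicts the typical order correctly, although the bound itself can fail on a set of positive measure.

The statements about typical behaviour are local. We do not prove them for almost every starting point, or for every initial matrix.

## 2. The class of methods

A prime denotes transposition, $g_j=\nabla F(x_j)$, and $G(x)$ is the Hessian of $F$. The following is assumed throughout.

**Assumption 1**

We have $n\ge2$ and $\nabla F(z)=0$. On a ball about $z$ the Hessian is continuous and positive definite. With $G=G(z)$ and an integer $q\ge1$, it satisfies $\|G(x)-G\|=O(\|x-z\|^q)$.

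Starting from $x_0$ and a symmetric positive definite $H_0$, let

$$
x_{j+1}=x_j-\sigma_js_j,\qquad s_j=H_jg_j .
$$

Write $s_j=t_jp_j$ with $p_j'Gp_j=1$, leaving the sign of $t_j$ free for the moment, and put $d_j=(g_j-g_{j+1})/(\sigma_jt_j)$. In a single step we omit the index $j$ and write $+$ for $j+1$. The update is

$$
H_+=MHM'+\frac{pp'}{a}-\chi ww', \tag{2.1}
$$

where

$$
a=d'p,\qquad M=I-\frac{pd'}{a},\qquad w=MHd,\qquad \chi=\frac{\beta_2}{\beta_1a+\beta_2d'Hd}.
$$

The constants $\beta_1,\beta_2\ge0$ are not both zero. This is the class of [8]. The BFGS method has $\beta_2=0$ and the DFP method has $\beta_1=0$. Every other update is a convex combination of these two, so positive definiteness is preserved. Multiplying $p$ and $d$ by a common factor does not change (2.1).

We use one of two step sizes. The *exact step* is defined by $g_+'s=0$, with $x_+$ in the ball. The *interpolation step* of [8] is

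$$
\sigma=\frac{g's}{t^2\tilde a},\qquad \tilde a=\frac{2\,(F(x-s)-F(x)+g's)}{t^2}.
$$

The update and the step rule are fixed from now on.

A *run* is an infinite sequence generated in this way such that $x_j\neq z$, $\varepsilon_{j+1}/\varepsilon_j\to0$, and $\{H_j\}$ and $\{H_j^{-1}\}$ are bounded. These are the standing assumptions of [8], justified in [7]. In Section 4 they will be proved for the sequences in question.

The methods are affinely invariant. We therefore take $z=0$, $F(0)=0$ and $G=I$, and put

$$
E=I-H,\qquad P=I-pp',\qquad \delta=|t|^q .
$$

The formula for $s_+$ below is a form of Lemma 2 i) in [8].

**Lemma 1**

i) We have $H_+d=p$, $d'w=0$ and $s_+=t(\zeta p-\gamma w)$, where

$$
\gamma=\frac{\beta_1p'H^{-1}p+\beta_2a}{\beta_1a+\beta_2d'Hd}.
$$

Here $\zeta=0$ for the exact step, and $\zeta=p'H^{-1}p\,(1/a-1/\tilde a)$ for the interpolation step.

ii) Along a run, $\gamma$ and $|t|/\|x\|$ lie between positive constants, $\chi=O(1)$, $\zeta=O(\delta)$, and

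$$
w=-PEp+O(\delta),\qquad E_+=PEP+\chi ww'+O(\delta). \tag{2.2}
$$

*Proof.* The first two identities follow from $M'd=0$. Since $g_+-g$ is a multiple of $d$ and $Mp=0$,

$$
MHM'g_+=-\frac{p'g}{a}\,w,\qquad w'g_+=ta-\frac{d'Hd}{a}\,p'g .
$$

With $p'g=t\,p'H^{-1}p$ this gives the formula for $s_+$, with $\zeta=p'g_+/(at)$. The values of $\zeta$ follow from $p'g_+=p'g-\sigma ta$.

Along a run, $|t|$, $\|g\|$ and $\|x\|$ are comparable, and $x_+$ and $x-s$ are $O(|t|)$. Taylor's theorem gives $d=p+O(\delta)$ and $\tilde a=1+O(\delta)$. Hence $a=1+O(\delta)$ and $M=P+O(\delta)$, and ii) follows by substitution. ∎

## 3. Exact rates of superlinear convergence

From now on $\tau>1$ denotes the positive root of

$$
\tau^n=\tau^{n-1}+q .
$$

A sequence is *negligible* if it is $O(\exp(-\kappa_0\tau^j))$ for some $\kappa_0>0$. A run is *normal* if, for some $C$,

$$
\varepsilon_j\ge\exp(-C\tau^j)\quad\text{for infinitely many } j .
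$$

For $q=1$, a positive lower bound for (1.1) implies normality.

Let $N_j=E_jP_j$ have the singular values $\mu_{1j}\ge\dots\ge\mu_{nj}=0$, and put

$$
V_{kj}=|t_j|\prod_{i=1}^k(\mu_{ij}+\delta_j),\qquad k=0,\dots,n .
$$

**Lemma 2**

Along a run, with $b=t_+/(\gamma t)$,

$$
N'p=bp_++O(\delta),\qquad N_+=NP_++O(\delta), \tag{3.1}
$$

$$
V_{k-1,j+1}=O(V_{kj}),\qquad k=1,\dots,n. \tag{3.2}
$$

*Proof.* By Lemma 1, $bp_+=-w+O(\delta)=N'p+O(\delta)$. Hence the matrix $\tilde N=PN+b\,pp_+'$ equals $N+O(\delta)$, and $w'P_+=O(\delta)$. Now (2.2) gives

$$
N_+=PNP_++O(\delta)=\tilde NP_++O(\delta),
$$

which proves (3.1).

The matrix $\tilde NP_+$ maps $p_+^\perp$ into $p^\perp$. Complete $p_+$ and $p$ to orthonormal bases by singular vectors of this map. In these bases $\tilde N$ is lower triangular, and its diagonal consists of $b$ followed by the singular values of that map. A minor of order $l+1$ is bounded by the product of the $l+1$ largest singular values. Thus

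$$
|b|\prod_{i\le l}\mu_i(\tilde NP_+)\le\prod_{i\le l+1}\mu_i(\tilde N),\qquad 0\le l<n .
$$

For any matrix, $\prod_{i\le k}(\mu_i+\delta)$ is within a factor $2^k$ of $\max_{0\le l\le k}\delta^{k-l}\mu_1\cdots\mu_l$. It changes by a bounded factor if the matrix changes by $O(\delta)$. Since $\delta_+=O(\delta)$, we obtain (3.2). ∎

A *frame* is a matrix $Q=(e_0,\dots,e_{n-1})$ with $Q'GQ=I$, that is, a normalized conjugate basis. In our coordinates $Q\in O(n)$. We extend the indices by $e_{l+n}=e_l$ and write $SQ=(e_1,\dots,e_n)$.

**Theorem 1**

For every normal run the following statements hold.

i) The sequence $\tau^{-j}\log\varepsilon_j$ has a finite negative limit. In particular $\log\varepsilon_{j+1}/\log\varepsilon_j\to\tau$, so the Q-order and the R-order both equal $\tau$.

ii) For a suitable choice of the signs of the $t_j$, there is a frame such that $p_j-e_j$ is negligible.

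iii) The sequence $H_j-G^{-1}$ is negligible, and $|t_j|/\varepsilon_j\to1$.

*Proof.* Let $W_j=V_{n-1,j}$. Then $W_j\to0$ and $V_{nj}=\delta_jW_j$. By (3.2), for $0\le k<n$,

$$
W_{j+1}=O(\delta_jW_j),\qquad t_{j+k}=O(V_{kj}),\qquad V_{kj}=O(W_{j+k+1-n}). \tag{3.3}
$$

In particular $W_{j+1}\le C^qW_jW_{j+1-n}^q$ for some $C$. For large $j$ the numbers $y_j=-\log(CW_j)$ are therefore positive and satisfy

$$
y_{j+1}=y_j+qy_{j+1-n}+\eta_j,\qquad \eta_j\ge0 .
$$

The companion matrix of this recurrence is nonnegative and primitive, with Perron root $\tau$. By variation of constants, $\tau^{-j}y_j$ tends to a finite positive limit $\ell$ if $\sum\eta_j\tau^{-j}<\infty$, and to $\infty$ otherwise. Normality excludes the second case, because $t_j=O(W_{j+1-n})$. By (3.3),

$$
y_{j+1-n}-O(1)\le-\log|t_j|\le\frac{y_{j+1}-y_j}{q}+O(1).
$$

Both bounds are $\ell\tau^{j+1-n}+o(\tau^j)$. This proves i).

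Write $\approx$ for equality of absolute values up to a factor $\exp o(\tau^j)$. We have $t_{j+1}/t_j\approx\delta_{j+1-n}$, and (3.3) gives $V_{kj}\approx t_{j+k}$. Taking quotients, and using that $\delta_{j+1}/\delta_j$ is negligible, we find

$$
\mu_{kj}\approx\delta_{j+k-n}\quad(1\le k<n),\qquad b_j\approx\mu_{1j}. \tag{3.4}
$$

By (2.2), $E_{j+1}=O(\mu_{1j}+\delta_j)$. This proves iii).

Let $v_{1j},\dots,v_{nj}$ be right singular vectors of $N_j$, with $v_{nj}=p_j$. By (3.1),

$$
|b_j\,v_{kj}'p_{j+1}|\le\mu_{kj}+O(\delta_j).
$$

Hence $p_{j+1}=\pm v_{1j}$ up to a negligible term. For $k\ge2$, the vector

$$
\hat v_k=v_{kj}-\frac{v_{kj}'p_{j+1}}{v_{1j}'p_{j+1}}\,v_{1j}
$$

differs negligibly from $v_{kj}$ and is orthogonal to $p_{j+1}=v_{n,j+1}$. By (3.1) and (3.4),

$$
\|N_{j+1}\hat v_k\|\le\delta_{j+k-n}\exp o(\tau^j).
$$

Its components along $v_{i,j+1}$, $i\le k-2$, are therefore negligible. Taking $k=n,n-1,\dots,2$ in turn and using orthogonality, we get $v_{kj}=\pm v_{k-1,j+1}$ up to negligible terms. Consequently $p_{j+k}=\pm v_{kj}$ up to negligible terms, for $k=1,\dots,n$.

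Thus, with negligible errors, $n$ consecutive directions are orthonormal and $p_{j+n}=\pm p_j$. Choose the signs so that the plus sign holds, and sum the errors. This gives ii). ∎

We call the frame in ii) the *limit frame* and use the corresponding signs. Our next aim is a formula for the signed quotients

$$
c_j=\frac{t_{j+1}}{t_j\,t_{j+1-n}^{\,q}} .
$$

For $q=1$, the number $|c_j|$ is asymptotically equal to (1.1).

**Assumption 2**

The function $F$ is $C^\infty$ near $z$, and

$$
F(z+y)=F(z)+\tfrac12y'Gy+f(y)+O(\|y\|^{q+3}),
$$

where $f\ne0$ is a homogeneous polynomial of degree $q+2$. If the exact step is used, $f$ is not a constant multiple of $(y'Gy)^{1+q/2}$.

The last condition is automatic for odd $q$. Assumption 2 is in force for the rest of the paper.

Put $\theta=0$ for the exact step and $\theta=q/(q+2)$ for the interpolation step. With a frame $Q$ we associate the periodic coefficients

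$$
A_{li}=A_{li}(Q)=e_i'\nabla f(e_l)
$$

and the recurrence

$$
A_{ll}\,(u_l+\theta u_{l-n})+\sum_{i=l-n+1}^{l-1}A_{li}u_i=0,\qquad l\in\mathbb Z. \tag{3.5}
$$

For $\theta=0$ this is the Gauss–Seidel iteration for the $n\times n$ system $Au=0$, written one component at a time.

The frame is *admissible* if all $A_{ll}\neq0$ and, in case $\theta=0$, all $A_{l,l+1}\ne0$. The solutions of (3.5) then form a space of dimension $m$, where $m=n-1$ for the exact step and $m=n$ for the interpolation step.

Almost every frame is admissible. Indeed, $A_{ll}=(q+2)f(e_l)$ and $A_{l,l+1}$ are analytic in $Q$. The first does not vanish identically on a component of $O(n)$, and the second does so only if $f$ is constant on the unit sphere.

Lemma 6 of [8] and (3.4) show that the errors of $H_j$ in different directions have the sizes of different past steps. We build these sizes into a system of coordinates. Let $Y=(Q,Z,\nu)$, where $Q$ is a frame, $Z=(Z_{il})_{0\le i\le l<n}$ and $\nu=(\nu_0,\dots,\nu_n)$. Put

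$$
\lambda_l=(\nu_0\cdots\nu_l)^q,\qquad t=\nu_0\cdots\nu_n .
$$

If $t\ne0$ is small, $Y$ represents the pair $(x,H)$ determined by

$$
s=te_0,\qquad e_i'Ee_l=\lambda_lZ_{il}\quad(0\le i\le l<n).
$$

Thus $p=e_0=e_n$. We append a column to $Z$ by the convention

$$
Z_{0n}=\theta A_{00},\qquad Z_{in}=A_{ni}\quad(1\le i\le n).
$$

If $e_1's_+\neq0$, coordinates $Y^+$ for the next iterate are defined by the following *transition rule*. Write $s_+=t_+e_0^+$, with $\|e_0^+\|=1$ and $e_1'e_0^+>0$. Obtain $e_{n-1}^+,\dots,e_1^+$ by Gram–Schmidt orthonormalization, in this order, of

$$
\hat e_l=e_l-\frac{e_l's_+}{e_1's_+}\,e_1,\qquad l=n,\dots,2 .
$$

Finally put

$$
c=\frac{t_+}{t\lambda_1},\qquad \nu^+=\big(\nu_0\nu_1,\ \nu_2,\dots,\nu_n,\ c\,(\nu_0\nu_1)^q\big). \tag{3.6}
$$

Then $\lambda^+_{l-1}=\lambda_l$, and $Z^+$ is determined by $H_+$. After $n$ transitions we have $c=c_j$ and

$$
\nu=(t_{j-n},\ t_{j-n+1}/t_{j-n},\dots,\ t_j/t_{j-1}). \tag{3.7}
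$$

For $K\ge2$ let $\mathcal D(K)$ be the set of all $Y$ with

$$
\|Z\|\le K,\qquad |Z_{01}|\ge1/K,\qquad \|\nu\|\le K^{-k_0}.
$$

Here we use maximum norms, and $k_0$ is a large constant. A smooth function of $Y$ is *tame* if it and each of its derivatives are bounded on $\mathcal D(K)$ by a power of $K$. We write $\doteq$ for equality at $\nu=0$.

**Lemma 3**

If $k_0$ is large enough, $Y^+$ and $c$ extend to tame functions. They satisfy $Q^+\doteq SQ$, $c\doteq Z_{01}$ and

$$
\begin{aligned}
Z^+_{0,l-1}&\doteq Z_{1l}-Z_{11}Z_{0l}/Z_{01}&&(2\le l\le n),\\
Z^+_{i-1,l-1}&\doteq Z_{il}&&(\text{all other }1\le i\le l\le n).
\end{aligned} \tag{3.8}
$$

Moreover, there is a constant $k_1$ such that, even without the lower bound on $|Z_{01}|$,

$$
\Big|\frac{\|s_+\|}{|t\lambda_1|}-|Z_{01}|\Big|\le K^{k_1}\|\nu\|. \tag{3.9}
$$

*Proof.* We do not use the lower bound on $|Z_{01}|$ until (3.9) is proved. For large $k_0$, both $t$ and $E$ are uniformly small. Write

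$$
t^{-2}F(ty)=\tfrac12\|y\|^2+\lambda_nf_t(y),
$$

where $f_t(y)$ is smooth in $(t,y)$ and $f_0=f$. Then $x=t\xi$, where $\xi+\lambda_n\nabla f_t(\xi)=H^{-1}p$. The exact step solves

$$
p'\big(\xi-\sigma p+\lambda_n\nabla f_t(\xi-\sigma p)\big)=0 .
$$

The interpolation step is $p'H^{-1}p/\tilde a$, with

$$
\tilde a=1+2\lambda_n\big(f_t(\xi-p)-f_t(\xi)+p'\nabla f_t(\xi)\big).
$$

By the implicit function theorem, $\xi$ and $\sigma$ are smooth functions of $(t,p,E)$, with $\xi\doteq p$ and $\sigma\doteq1$. Furthermore,

$$
d=p+\lambda_nh,\qquad h=\frac{\nabla f_t(\xi)-\nabla f_t(\xi-\sigma p)}{\sigma}\doteq\nabla f(p).
$$

Hence $\gamma$, $\chi$, $w$ and $H_+$ are tame, with $\gamma\doteq1$, $w\doteq0$ and $H_+\doteq I$. Each remainder in (2.2) is $\lambda_n$ times a tame function. So is $\zeta$, and for the interpolation step

$$
\zeta/\lambda_n\doteq2(q+1)f(p)-(q+2)f(p)=qf(p).
$$

Thus $\zeta/\lambda_n\doteq\theta A_{00}$ for both steps.

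For $i<l$, the quotient $\lambda_l/\lambda_i$ is a monomial in $\nu$ that vanishes at $\nu=0$. Also $d'w=0$ gives $p'w=-\lambda_nh'w$. It now follows from Lemma 1 i) and (2.2) that

$$
\frac{s_+}{t}=\sum_{l=1}^n\lambda_lb_le_l,\qquad b_l\ \text{tame},\quad b_l\doteq Z_{0l}.
$$

Therefore $s_+/(t\lambda_1)$ is tame and equals $Z_{01}e_1$ at $\nu=0$. By the mean value theorem it differs from that vector by at most $K^{k_1}\|\nu\|$, which proves (3.9).

Enlarge $k_0$ so that $k_0\ge k_1+2$. Then $|b_1|\ge1/(2K)$ on $\mathcal D(K)$, and the functions

$$
c=b_1\Big(1+\sum_{l\ge2}\Big(\frac{\lambda_lb_l}{\lambda_1b_1}\Big)^2\Big)^{1/2},\qquad
e_0^+=\frac{s_+}{t\lambda_1c},\qquad
\hat e_l=e_l-\frac{\lambda_lb_l}{\lambda_1b_1}e_1
$$

are tame. The Gram matrix of the $\hat e_l$ is at least $I$. So $Q^+$ is tame, and $Q^+\doteq SQ$.

Next, for $1\le l\le n$,

$$
E_+e_l=\lambda_ly_l,\qquad y_l\ \text{tame},\quad y_l\doteq\sum_{i=1}^lZ_{il}e_i .
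$$

For $l<n$ this follows from (2.2), since $w'e_l/\lambda_l$ is tame and $w\doteq0$. For $l=n$ it follows from $E_+p=H_+(d-p)=\lambda_nH_+h$.

Consequently $E_+e_0^+/\lambda_1$ is tame and equals $Z_{11}e_1$ at $\nu=0$. For $l\ge2$,

$$
E_+\hat e_l=\lambda_l\big(y_l-(b_l/b_1)y_1\big).
$$

The vector $e^+_{l-1}$ is a combination of $\hat e_l,\dots,\hat e_n$ with tame coefficients, the first of which is $1$ at $\nu=0$. Hence $E_+e^+_{l-1}/\lambda_l$ is tame, and

$$
E_+e^+_{l-1}/\lambda_l\doteq y_l-(Z_{0l}/Z_{01})Z_{11}e_1 .
$$

Taking inner products with $e^+_{i-1}\doteq e_i$ gives (3.8). ∎

The first line of (3.8) becomes linear in homogeneous coordinates. Put

$$
r=(Z_{01},\dots,Z_{0n})',\qquad D_{il}=Z_{il}-A_{li}\quad(1\le i\le l\le n),
$$

so that $D_{in}=0$. Superscripts in parentheses denote components. The vector $r$ lies in the $m$-dimensional space $\mathcal R$, where $\mathcal R=\mathbb R^n$ if $\theta\ne0$, and $\mathcal R=\{\rho:\rho^{(n)}=0\}$ if $\theta=0$. For admissible $Q$ define $L(Q):\mathcal R\to\mathcal R$ by

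$$
(L\rho)^{(k)}=\rho^{(k+1)}-\frac{A_{k+1,1}}{A_{11}}\rho^{(1)}\quad(k<n),\qquad (L\rho)^{(n)}=-\theta\rho^{(1)} .
$$

This map is invertible. If $L\rho=0$, then component $n$ (for $\theta\ne0$) or component $n-1$ (for $\theta=0$) gives $\rho^{(1)}=0$, and then $\rho=0$.

Let $\langle\nu\rangle$ denote a linear combination of the components of $\nu$ with tame coefficients, and define $\langle\nu,D\rangle$ similarly. By Taylor's formula, every tame function vanishing at $\nu=0$ has the form $\langle\nu\rangle$. Lemma 3 therefore gives

$$
\begin{gathered}
Q^+=SQ+\langle\nu\rangle,\qquad c=r^{(1)}+\langle\nu\rangle,\qquad D^+_{i-1,l-1}=D_{il}+\langle\nu\rangle\quad(i\ge2),\\
r^+=-\frac{A_{11}}{r^{(1)}}L(Q)r+\Delta,\qquad \Delta=\langle\nu,D\rangle\in\mathcal R .
\end{gathered} \tag{3.10}
$$

Consider consecutive coordinates $Y_j\in\mathcal D(K_j)$, $j\ge j_0$, with admissible frames. Starting from a nonzero multiple $\rho_{j_0}$ of $r_{j_0}$, define

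$$
L_j\rho=L(Q_j)\rho-\frac{\rho^{(1)}}{A_{11}(Q_j)}\Delta_j,\qquad \rho_{j+1}=L_j\rho_j .
$$

By induction, $\rho_j$ is a nonzero multiple of $r_j$, and

$$
r_{j+1}=-A_{11}(Q_j)\,\rho_{j+1}/\rho_j^{(1)}. \tag{3.11}
$$

To compare $\rho_j$ with the unperturbed iteration, put

$$
T_j(Q)=L(S^{j-1}Q)\cdots L(Q),\qquad \hat Q_j=S^{-j}Q_j,\qquad \omega_j=T_j(\hat Q_j)^{-1}\rho_j .
$$

Then

$$
\begin{aligned}
\omega_{j+1}-\omega_j={}&T_{j+1}(\hat Q_{j+1})^{-1}\big(L_j-L(Q_j)\big)\rho_j\\
&+\big(T_{j+1}(\hat Q_{j+1})^{-1}-T_{j+1}(\hat Q_j)^{-1}\big)L(Q_j)\rho_j .
\end{aligned} \tag{3.12}
$$

On a compact set of admissible frames, $T_j^{\pm1}$ and their first two derivatives are bounded by $C^j$ for $j\ge1$.

The unperturbed iteration is equivalent to (3.5). Given $Q$ and $\omega\in\mathcal R$, let $\bar\rho_j=T_j(Q)\omega$, continued to negative $j$ by inversion, and set

$$
u_{j+1}=-\bar\rho_j^{(1)}/A_{j+1,j+1}. \tag{3.13}
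$$

Then

$$
\bar\rho_j^{(k)}=\bar\rho_{j-1}^{(k+1)}+A_{j+k,j}u_j\quad(k<n),\qquad \bar\rho_j^{(n)}=\theta A_{jj}u_j .
$$

Repeated substitution in $-A_{ll}u_l=\bar\rho^{(1)}_{l-1}$ yields (3.5). The same formulas recover $\bar\rho$ from $u$. Hence $\omega\mapsto u$ is an isomorphism onto the solution space.

**Theorem 2**

Let Assumption 2 hold, and consider a normal run whose limit frame $\bar Q$ is admissible. Then the recurrence (3.5) for $\bar Q$ has a solution with $u_j\ne0$ for large $j$ such that

$$
c_j=-A_{j+1,j+1}\,\frac{u_{j+1}}{u_j}\,(1+\text{a negligible term}). \tag{3.14}
$$

*Proof.* At a late iteration $j$, take $\nu$ from (3.7) and take the frame $(p_j,\pm v_{1j},\dots,\pm v_{n-1,j})$ close to $S^j\bar Q$. By (3.4) and $E_j=O(\mu_{1,j-1}+\delta_{j-1})$, the resulting coordinates satisfy $\|Z\|\le\exp o(\tau^j)$. Theorem 1 shows that the vectors (3.7) are negligible and that $c_j\approx1$.

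Let $R_j=\exp(\eta\tau^j)$ and $K_j=R_j^{3n}$. We take $\eta>0$ so small that (3.7) remains negligible after multiplication by each of the finitely many powers of $K_{j+n}$ needed below. Start the transition rule from the above coordinates at a large index $j_0$. We claim that, for $j\ge j_0$,

$$
Y_j\in\mathcal D(K_j),\qquad |Z_{01}|\ge1/R_j .
$$

As long as this holds, the errors in (3.8) are at most $1$. The entry $Z_{00}$ and each entry outside row $0$ arise by at most $n$ shifts from an initial entry or from some $A_{li}$. They are thus bounded by $R_j$. In row $0$ we then have

$$
|Z^+_{0,l-1}|\le R_j^3\max(1,|Z_{0l}|).
$$

At most $n-1$ such steps lead back to an initial entry or to $\theta A_{00}$. Hence $\|Z^+\|\le K_{j+1}$. The lower bound for $|Z_{01}|$, initially and after each step, follows from (3.9) and $|c_j|\ge2/R_j$. This proves the claim.

By (3.10), $Q_{j+1}-SQ_j$ is negligible. For large $j_0$ the frames $Q_j$ therefore stay close to $S^j\bar Q$. They are admissible, their signs agree with those in Theorem 1, and $\hat Q_j-\bar Q$ is negligible. Each entry of $D$ is shifted out within $n$ steps, so $D_j$ and $\Delta_j$ are negligible too.

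It follows that $C^{-j}\le\|\rho_j\|\le C^j$ for some $C$. By (3.12), $\omega_j$ converges to some $\omega$, and $\rho_j-T_j(\bar Q)\omega$ is negligible. Since $\rho_j$ is a multiple of $r_j$, we have $|\rho_j^{(1)}|\ge K_j^{-2}\|\rho_j\|$ in the maximum norm. So the relative error in the first component is also negligible. Now (3.10), (3.11) and (3.13) give (3.14). ∎

## 4. Typical rates of superlinear convergence

It remains to show that Theorems 1 and 2 apply to most starting data. We first prove that $3n$ steps bring a general initial matrix into the range of Lemma 3.

Let $\Pi$ be the connected analytic manifold of pairs $\pi=(Q_0,H_0)$ with $Q_0\in SO(n)$ and $H_0$ symmetric positive definite. In this section $t=t_0>0$ is a small parameter. Define $x_0$ by $H_0g_0=te_0$, where $e_0$ is the first column of $Q_0$. Apply the transition rule, starting with $Q_0$ and any $\nu$ whose product is $t$. By (3.7), the coordinates $Y_j(t,\pi)$ for $j\ge n$ do not depend on this choice of $\nu$.

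**Lemma 4**

There is a closed null set $\Sigma\subset\Pi$ such that, locally on $\Pi\setminus\Sigma$, the function $Y_{3n}(t,\pi)$ is defined for small $t>0$ and extends smoothly to $t=0$. At $t=0$ it has the following properties.

i) $\nu=0$, $D=0$, $Z_{01}\ne0$, and $Q$ is admissible.

ii) The map $(\pi,\mu)\mapsto(Q,\mu r)$, $\mu>0$, is a submersion into $O(n)\times\mathcal R$.

iii) Every nonempty open subset of $SO(n)$ contains a value of $Q$.

*Proof.* We first work on a small open set, and then use analytic continuation.

Choose an admissible $Q^*\in SO(n)$. Choose $Y^*=(Q^*,Z^*,0)$ with $D=0$ such that the first components of $T_j(Q^*)r^*$, $0\le j\le3n$, are nonzero. This is possible because the $T_j$ are invertible and $r^*$ ranges over $\mathcal R$, or over an affine hyperplane not containing $0$.

By Lemma 3, the maps $Y_0\mapsto Y_j$, $j\le3n$, are smooth near $Y^*$. On the set $\nu=0$, $D=0$, they send $Q$ to $S^jQ$ and $r$ to a nonzero multiple of $T_j(Q)r$. Hence

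$$
(Q_0,Z_0,\mu)\mapsto(Q_{3n},\mu r_{3n})
$$

is a submersion near $(Q^*,Z^*)$ for every sufficiently small $\nu$.

Take $\nu=(\eta,\dots,\eta,t/\eta^n)$ with a small fixed $\eta>0$. Then $(Q_0,Z_0)$ are coordinates on an open set $\Pi_0\subset\Pi$. On $\Pi_0$ all $Y_j$, $j\le 3n$, are smooth up to $t=0$, with $Z_{01}\ne0$ and admissible frames. Property ii) holds there, and $Q_{3n}$ is as close to $Q^*$ as we wish. By (3.6), each $t_j$ is a positive power of $t$ times a nonvanishing smooth function. Since $t_{j+1}/t_j=c_jt_{j+1-n}^q$ for $j\ge n$, formula (3.7) gives $\nu=0$ at $t=0$ for $2n\le j\le3n$.

Call a subset of $\Pi$ *thin* if it is the zero set of an analytic function that is not identically zero. Thin sets are closed and null. Call a quotient of analytic functions on $\Pi$ *meromorphic*. Let $\mathcal M$ be the class of functions $\varphi(t,\pi)$ with the following property: for some integer $k$, locally outside a thin set, $t^k\varphi$ is smooth for small $t\ge0$, and its Taylor coefficients in $t$ are meromorphic on $\Pi$.

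The *order* of $\varphi$ is the least exponent in its expansion whose coefficient is not identically zero. Since $\Pi$ is connected, the order can be read off on $\Pi_0$. The class $\mathcal M$ is closed under sums, products and division by elements of finite order. If a vector $x$ has components in $\mathcal M$ of positive order, then $F(x)$ and $\nabla F(x)$ belong to $\mathcal M$, by the chain rule.

We claim that, for $j\le3n$, the entries of $x_j$ and $H_j$ belong to $\mathcal M$, and each column of $Q_j$ has the form $\pm v/\|v\|$ with $v\in\mathcal M^n$ of finite order. This is true for $j=0$. The update, the interpolation step and the transition rule can be written rationally in terms of unnormalized vectors and values of $F$ and $\nabla F$. All divisors have finite order and all arguments of $F$ have positive order, because this is so on $\Pi_0$.

For the exact step, $x_j=t^k\hat x$ and $s_j=t^k\hat s$ have the same order $k\ge1$, as we again see on $\Pi_0$. The equation

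$$
t^{-k}\hat s'\nabla F\big(t^k(\hat x-\sigma\hat s)\big)=0
$$

reduces at $t=0$ to $\hat s'\hat x=\sigma\hat s'\hat s$. Outside a thin set, the implicit function theorem gives a smooth solution whose Taylor coefficients are rational in those of $\hat x$ and $\hat s$. So $\sigma_j\in\mathcal M$, and the claim follows by induction.

For $n\le j\le3n$, each coordinate of $Y_j$ and each $A_{li}(Q_j)$ is therefore, up to a locally constant sign, an element of $\mathcal M$ times integer powers of norms of vectors of finite order. It is bounded as $t\to0$ on $\Pi_0$. Hence it extends smoothly to $t=0$ outside a thin set, and the square of its value there is meromorphic.

If this value vanishes identically on $\Pi_0$, it vanishes identically. Otherwise we add its zeros to the thin set. Thus, at $t=0$ and for $2n\le j\le3n$, we have $\nu=0$, $Z_{01}\ne0$ and admissible frames. By (3.10), $D=0$ for $j=3n$. This proves i).

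Each component of $(Q,\mu r)$ is now identically zero or nowhere zero. Squaring the components therefore does not change the rank, which is also independent of $\mu$. At $\mu=1$, the Jacobian minors of the squared map, taken with respect to global analytic vector fields on $\Pi$, are meromorphic. The rank is maximal on $\Pi_0$, and hence outside a thin set. This proves ii). Since $Q^*$ was an arbitrary admissible frame in $SO(n)$, iii) follows as well. ∎

In the later iterations we must avoid small values of the denominator in (3.11). We do this by excluding parameters, using Lipschitz extensions in the manner of KAM theory (see, for example, [5]).

Pairs $(Q,u)$, consisting of an admissible frame and a solution of (3.5), carry the product of Haar measure and Lebesgue measure on $m$ initial values. Fix a Borel null set $\mathcal N$ of such pairs, possibly empty. Call $(x_0,H_0)$ *typical* if it generates a normal run with an admissible limit frame $\bar Q$, and (3.14) holds with $(\bar Q,u)\notin\mathcal N$. All conclusions of Theorem 1 hold for a typical pair.

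**Theorem 3**

Let Assumption 2 hold. For each update (2.1) and each of the two step rules the following statements hold.

i) For almost every symmetric positive definite $H_0$,

$$
\lim_{R\to0}\frac{\operatorname{vol}\{x_0:\|x_0-z\|<R,\ (x_0,H_0)\text{ is typical}\}}{\operatorname{vol}\{x_0:\|x_0-z\|<R\}}=1 .
$$

ii) For every nonempty open set $\mathcal O\subset SO(n)$, the typical pairs with $\bar Q\in\mathcal O$ form a set of positive measure.

*Proof.* Fix $\pi^*\notin\Sigma$. We show that, for some $\alpha>0$ and all small $t$, the parameters $\pi$ near $\pi^*$ which are not typical have measure $O(t^\alpha)$.

Put $j_0=3n$, $\rho_{j_0}=\mu r_{j_0}$ and $X_j=(\hat Q_j,\omega_j)$. The auxiliary parameter $\mu$ has no effect on the iterates. We describe $\hat Q_j$ in a convex coordinate patch about $Q_{j_0}(0,\pi^*)$ whose closure consists of admissible frames. By Lemma 4 ii), there are coordinates on a closed cube $B$ about $(\pi^*,1)$ in which $X_{j_0}$, at $t=0$, is the projection onto the first group of coordinates. We take $B$ so small that these frames lie in the interior of the patch.

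Let $K_j=t^{-4\alpha j}$. Let $\Omega_j\subset B$ be the set on which $Y_i\in\mathcal D(K_i)$ for $j_0\le i\le j$. Then $Y_{j+1}$ is defined on $\Omega_j$. We choose first $\alpha$ and then $t$ sufficiently small. Lemma 4 gives $\Omega_{j_0}=B$.

*Estimates on $\Omega_j$.* As the norm of a function on $\Omega_j$ we use its supremum plus its Lipschitz constant. This norm is submultiplicative. Call a sequence of functions

- *moderate* if the norms are at most $t^{-C\alpha j^2}$;
- *small* if the norms are at most $t^{\kappa_0(3/2)^{j/n}}$.

Here $C$ and $\kappa_0$ are positive constants independent of $\alpha$, $t$ and $j$. For sufficiently small $\alpha$, the product of a moderate and a small sequence is small.

The set $\mathcal D(K)$ is the product of $O(n)$ with a union of two convex sets at distance $2/K$. So a tame function has a Lipschitz constant on it that is bounded by a power of $K$. By composition, $Y_j$ and every fixed tame function of $Y_j$ are moderate. In particular $c_j$ is moderate.

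At $j=j_0$, the norms of $\nu$ and $D$ are $O(t)$. Let $\eta_k=t^{(3/2)^k/2}$, and suppose that all components of $\nu$ have norm at most $\eta_k$ at iteration $j_0+kn$. If $\alpha$ is small, independently of $k$, the norms of $c_j$ in the next $n$ steps are at most $\eta_k^{-1/2}$. The components $\nu_0\nu_1$ and $c(\nu_0\nu_1)^q$ created in (3.6) then have norm at most $\eta_k^{3/2}=\eta_{k+1}$. After $n$ steps every component has been replaced. By induction, $\nu$ is small.

It follows from (3.10) that $\hat Q_{j+1}-\hat Q_j$ and $D_j$ are small. Hence $\hat Q_j$ remains in the patch, and $\Delta_j$ is small. The maps $L_j$ are uniformly bounded and moderate, so $\rho_j$ is bounded by $C^j$ and is moderate. Now (3.12), together with the bound on two derivatives of $T_j^{-1}$, shows that $X_{j+1}-X_j$ is small.

*The excluded parameters.* A bounded real Lipschitz function on a subset of $B$ extends to $B$ with the same bound and Lipschitz constant [3]. Extend each component of $X_{j+1}-X_j$ in this way from $\Omega_j$. Adding all the extended increments to $X_{j_0}$ gives a map $X=(\bar Q,\omega)$ on $B$.

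This map differs from the projection by a function whose norm tends to zero with $t$. After we append the remaining coordinates of $B$, it becomes a small Lipschitz perturbation of the identity, and so has a Lipschitz inverse. Consequently

$$
\operatorname{meas}X^{-1}(\mathcal S)\le C\operatorname{meas}\mathcal S \tag{4.1}
$$

for every Borel set $\mathcal S$, uniformly in $t$. We retain the parameters for which

$$
\big|(T_j(\bar Q)\omega)^{(1)}\big|\ge t^{\alpha j}\quad\text{for all } j\ge j_0. \tag{4.2}
$$

The linear functional of $\omega$ in (4.2) has norm at least $C^{-j}$, and $\omega$ is bounded. By (4.1), the excluded parameters have measure at most $\sum_{j\ge j_0}C^jt^{\alpha j}=O(t^\alpha)$. We also exclude those for which (3.13) gives a pair in $\mathcal N$. By (4.1), they form a null set.

*The retained parameters are typical.* Suppose that a retained parameter lies in $\Omega_j$. For $i=j$ and $i=j+1$, the difference $X-X_i$ is the tail of a series of small terms. So (4.2) gives

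$$
|\rho_i^{(1)}|\ge\tfrac12t^{\alpha i}.
$$

By (3.11), $\|r_{j+1}\|\le K_{j+1}$ and $|r_{j+1}^{(1)}|\ge1/K_{j+1}$. The other entries of $Z^+$ are bounded, by (3.8) and the smallness of $D$ and $\nu$. Also $\|\nu^+\|\le K_{j+1}^{-k_0}$. Thus the parameter lies in $\Omega_{j+1}$, and by induction in every $\Omega_j$.

The iteration never terminates, since $|c_j|\ge1/(2K_j)$. Since $\nu$ is small, $H_j\to I$ and the convergence is superlinear. So we have a run. Moreover, for fixed $t$,

$$
-\log|t_{j+1}|\le-\log|t_j|-q\log|t_{j+1-n}|+O(j).
$$

Hence $-\log|t_j|=O(\tau^j)$, and the run is normal. Its limit frame is the admissible frame $\bar Q$. As $\log K_j=O(j)$, the last paragraph of the proof of Theorem 2 applies to these coordinates. It gives (3.14) with the solution belonging to $\omega$. The pair is therefore typical. Integration over $\mu$ proves the asserted bound $O(t^\alpha)$.

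Since $\bar Q$ tends to $Q_{3n}(0,\pi)$ as $t\to0$, this bound and Lemma 4 iii) prove ii).

*Passage to densities.* The set of typical pairs is a projection of a Borel set, and hence measurable. Let $\mathcal C\subset\Pi\setminus\Sigma$ be compact. Let $b(t,H_0)$ be the Haar measure of those $Q_0$ for which $(Q_0,H_0)$ lies in $\mathcal C$ and is not typical. A finite covering of $\mathcal C$ gives

$$
\int b(t,H_0)\,dH_0=O(t^\alpha)
$$

for some $\alpha>0$. By Fubini's theorem, $b(t,H_0)/t$ is integrable near $t=0$ for almost every $H_0$. For these $H_0$,

$$
R^{-n}\int_0^Rb(t,H_0)\,t^{n-1}dt\le\int_0^Rb(t,H_0)\,\frac{dt}{t}\longrightarrow0 .
$$

Exhaust $\Pi\setminus\Sigma$ by countably many compact sets, and note that almost every section of $\Sigma$ is null. It follows that, for almost every $H_0$, the typical vectors $s_0=te_0$ have density one at $0$. The map $x_0\mapsto H_0\nabla F(x_0)$ is a local diffeomorphism, so i) follows. ∎

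By affine invariance, i) also holds for the customary choice $H_0=I$ after almost every linear change of the variables.

We finally determine the behaviour of the constants in (3.14). The *multipliers* of an admissible frame are the eigenvalues $\Lambda_1,\dots,\Lambda_m$ of the shift $(u_j)\mapsto(u_{j+n})$ on the solutions of (3.5). For the exact step they are the nonzero eigenvalues of the Gauss–Seidel iteration matrix. We call the frame *simple* if

a) the products $\Lambda_i\Lambda_k$, $i\le k$, are distinct;

b) no quotient $\Lambda_i/\Lambda_k$, $i\neq k$, is a root of unity;

c) no eigensolution has a zero term.

By a), two multipliers of equal modulus are complex conjugates. So a simple frame has either one dominant real multiplier or one dominant nonreal pair.

**Lemma 5**

For almost every form $f$ of degree $q+2$, almost every frame is simple. There is a nonempty open set of pairs $(f,Q)$, $Q\in SO(n)$, with one dominant real multiplier. If $m\ge2$, there is also such a set with one dominant nonreal pair.

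*Proof.* For fixed $Q$, the linear map $f\mapsto A$ is onto the $n\times n$ matrices. Indeed, in the coordinates of $Q$ we may take

$$
f(y)=\sum_l\frac{A_{ll}}{q+2}\,y_l^{q+2}+\sum_{i\ne l}A_{li}\,y_l^{q+1}y_i .
$$

By Fubini's theorem, the first assertion follows if almost every $A$ satisfies a)–c).

These conditions say that countably many rational functions of $A$ do not vanish. For a) and b) we use the discriminants of the polynomials whose roots are the products, or a fixed power, of the multipliers. Given a), condition c) says that each of the maps

$$
u\mapsto(u_l,u_{l+n},\dots,u_{l+(m-1)n})
$$

is invertible, by Vandermonde's formula. It is thus enough to find one example.

Take $A_{ll}=1$ and $A_{l,l-k}=\alpha_k$ for $1\le k<n$. Then (3.5) has constant coefficients, with characteristic polynomial

$$
\xi^n+\alpha_1\xi^{n-1}+\dots+\alpha_{n-1}\xi+\theta .
$$

Its $m$ nonzero roots $\xi_i$ can be any set closed under conjugation, subject to $\prod(-\xi_i)=\theta$ if $\theta\ne0$. The eigensolutions are $(\xi_i^j)$, and the multipliers are $\xi_i^n$.

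Choose the roots negative. Then a)–c) hold if the vector $(\log|\xi_i|)$ avoids finitely many hyperplanes through the origin. This is compatible with the constraint, since $\theta\neq1$. In this example one real multiplier dominates.

If $m\ge2$, we can instead choose a conjugate pair of roots with nonreal $n$-th powers, and distinct negative roots of smaller modulus. Then a nonreal pair dominates. Both kinds of dominance persist under small changes of $(f,Q)$. ∎

**Theorem 4**

For almost every form $f$ of degree $q+2$, and every $F$ satisfying Assumption 2 with this $f$, the following holds. For almost every $H_0$ there is a set of starting points of density one at $z$, each of which generates a normal run with one of these properties.

i) For every $l$, the sequence $c_{l+kn}$ tends to a finite nonzero limit as $k\to\infty$.

ii) For some $l$, the empirical distributions of the sequence $c_{l+kn}$, $k=1,2,\dots$, converge to a nondegenerate Cauchy distribution. In particular,

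$$
\liminf_{j\to\infty}\frac{\varepsilon_{j+1}}{\varepsilon_j\varepsilon_{j+1-n}^{\,q}}=0,\qquad
\limsup_{j\to\infty}\frac{\varepsilon_{j+1}}{\varepsilon_j\varepsilon_{j+1-n}^{\,q}}=\infty .
$$

For almost every $f$ in a nonempty open set, i) occurs for a set of pairs $(x_0,H_0)$ of positive measure. The same is true of ii) if $n\ge3$, and for the interpolation step also if $n=2$.

*Proof.* Let $f$ be such that almost every frame is simple. Let $\mathcal N$ consist of the pairs $(Q,u)$ for which $Q$ is not simple, or $u$ has no component along the dominant eigensolutions. This is a null set, and we apply Theorem 3 with it.

If the dominant multiplier $\Lambda$ is real, then $u_{l+kn}=\Lambda^k(U_l+o(1))$, where $U$ is an eigensolution and has no zero term. Now (3.14) gives i).

Otherwise let $\Lambda=|\Lambda|e^{\mathrm i\phi}$. By b), $\phi/\pi$ is irrational. For a complex eigensolution $U$,

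$$
u_{l+kn}=|\Lambda|^k\big(\operatorname{Re}(U_le^{\mathrm ik\phi})+o(1)\big).
$$

The product of $U_{l+1}/U_l$ over a period is the nonreal number $\Lambda$. Hence, for some $l$, we have $U_{l+1}/U_l=b_1+\mathrm ib_2$ with $b_2\ne0$. With $\psi_k=k\phi+\arg U_l$,

$$
\frac{u_{l+1+kn}}{u_{l+kn}}=\frac{b_1\cos\psi_k-b_2\sin\psi_k+o(1)}{\cos\psi_k+o(1)} .
$$

The $\psi_k$ are equidistributed modulo $2\pi$, by Weyl's theorem. The limiting distribution of these quotients is therefore that of $b_1-b_2\tan\psi$ with $\psi$ uniform, which is a nondegenerate Cauchy distribution. Together with (3.14) this gives ii).

The final assertions follow from Lemma 5 and Theorem 3 ii). ∎

For a cubic form $f$ and large $C$, the polynomial $\frac12\|x\|^2+f(x)+C\|x\|^4$ is uniformly convex on $\mathbb R^n$. Thus, for $n=3$ and exact line searches, the estimate which Xu and Hu [11] disproved along one sequence fails for a convex quartic on a set of initial data of positive measure. With the interpolation step, the lower bound assumed in Theorem 3 of [8] and the upper bound concluded there both fail on such a set, for every $n\ge2$. By Theorem 1, these runs still have Q-order $\tau$ and asymptotically conjugate search directions.

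The passage from a product inequality to the root of a characteristic equation, used in Theorems 1 and 3, is classical; see [4, Chapter 9].
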